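# Sharp Limits on the Diversity Loss of First-Arrival Detection over Reversible Molecular Timing Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In binary one-shot communication over a molecular timing channel, many particles are released together at one of two times, and the diversity gain is the error exponent per particle. Murin, Chowdhury, Farsad and Goldsmith observed that the first-arrival (FA) detector nearly attains the maximum-likelihood (ML) gain. We determine how far it can be outperformed when the particles move independently, follow time-homogeneous Markov dynamics in detailed balance, and are removed only by the receiver. If the medium has an equilibrium distribution, and the release position has order-two Rényi divergence at most $E$ from it, then
$$\mathsf D_{\rm FA}\ \ge\ \tfrac{\sqrt3}{2}\,\mathsf D_{\rm ML}-\tfrac{2-\sqrt3}{4}\,E .$$
Both constants are best possible. We then consider unimodal delay densities, under a weaker constraint $E$ that admits point transmitters. As $E\to\infty$, the inverse Gaussian channel with Péclet number $E$ is the worst case, to first order, at every value of $\mathsf D_{\rm FA}/E$. The largest loss in this class is $\kappa E+O(\log E)$ with $\kappa\approx0.0842$, and the linear detector realizes this advantage over the FA detector.

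## I. Introduction

A molecular timing channel carries a message in the time at which particles are released. Each particle reaches the receiver after a random delay. In one dimension this delay is Lévy distributed under free diffusion [3], and inverse Gaussian (IG) under diffusion with drift [4]. When $M$ particles are released together, the probability of error decays exponentially in $M$. Murin *et al.* [1] called the exponent the *system diversity gain* and derived it for the ML, linear and FA detectors.

They proved that the FA detector is optimal for unimodal densities with zero mode. In their IG and Lévy examples, which have a positive mode, it loses less than $0.023$ nats per particle and is far better than the linear detector. The extended work [2] showed that this picture can change when the density is clipped to a short interval. Neither work bounds the loss for a density with positive mode on the half-line.

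Unimodality alone cannot give such a bound. A narrow peak at a delay larger than the spacing between the release times makes $\mathsf D_{\rm FA}$ close to zero and $\mathsf D_{\rm ML}$ arbitrarily large. A medium in detailed balance, however, needs free energy to produce a narrow peak. We measure this resource by a parameter $E$, defined in Section II, and prove three results for such media.

- If the medium has an equilibrium distribution and the release position has a square-integrable density, the inequality in the abstract holds with no error term. This is true in every dimension and for every potential and receiver shape (Theorem 1).
- If the delay density is unimodal, $\mathsf D_{\rm ML}$ is at most an explicit function of $E$ and $\mathsf D_{\rm FA}$, plus $O(\log(2+E))$. Point transmitters are allowed here, including those of the IG and Lévy channels (Theorem 2).
- Both theorems are tight to first order as $E\to\infty$, at every value of $\mathsf D_{\rm FA}/E$. The factor $\sqrt3/2$ is tight for every fixed $E>0$ (Theorem 3).

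The closest earlier ideas come from stochastic thermodynamics. Gingrich and Horowitz [5], building on [6], bounded the large-deviation function of the first-passage time of a steady-state current by that of an IG law, in the limit of a large threshold. Pal, Reuveni and Rahav [7] bounded the variance of an absorption time from below in terms of entropy production. These results limit how concentrated a delay can be, but they do not compare two detectors.

Our main tool, Lemma 1, uses the same idea of running an evolution at a different speed. For diffusions it is essentially a consequence of the fluid-dynamical formula for the entropic transport cost, as presented by Conforti and Tamanini [8, eq. (1.4)]. The proof given here also covers jumps, using the hyperbolic-cosine decomposition of Mielke, Peletier and Renger [9]. Our contribution is the resulting limits on detection and the channels that attain them.

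Section II formulates the problem. Section III proves the bounds, Section IV constructs the extremal channels, and Section V concludes.

***Notation:*** Logarithms are natural, and $\mathcal R^+=(0,\infty)$. Vectors of times are in boldface, and $\mathbf 1$ is the all-ones vector. The inner product and norm of $L^2(\nu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

## II. Problem Formulation

### A. System Model

We use the model of [1]. The release time $X$ is uniform on $\{0,\Delta\}$, where $\Delta>0$, and the receiver observes
$$Y_m=X+Z_m,\qquad m=1,\dots,M .$$
The delays $Z_m$ are independent copies of a random variable $Z$ with density $f_Z$ on $\mathcal R^+$. A detector with probability of error $P_\varepsilon^{(M)}$ has diversity gain $\lim_{M\to\infty}-\frac1M\log P_\varepsilon^{(M)}$.

The largest gain is that of the ML detector. It equals the Chernoff information [1, Prop. 1], [10, Sec. 11.9]:
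$$\mathsf D_{\rm ML}=-\inf_{0<s<1}\log\int_\Delta^\infty f_Z(y)^s f_Z(y-\Delta)^{1-s}\,dy. \tag{1}$$
The FA detector declares $0$ exactly when some particle arrives by time $\Delta$. Its gain is
$$\mathsf D_{\rm FA}=-\log\Pr\{Z>\Delta\}, \tag{2}$$
in agreement with [1, Thm. 2]. The linear detector compares the mean arrival time with a threshold. Its gain, with the best threshold, is $\mathsf D_{\rm LIN}$.

*Remark 1.* If $f_Z>0$ on $\mathcal R^+$, as in all our examples, no rule based on the first arrival improves on (2). Indeed, for every $\delta>0$, both conditional densities of the first arrival are at least $\min\{f_Z(y),f_Z(y-\Delta)\}\Pr\{Z>\Delta+\delta\}^{M-1}$ on $(\Delta,\Delta+\delta)$.

### B. Random Propagation Model

Until its absorption at time $Z$, a particle follows a time-homogeneous Markov process $W_t$ on a space $\Omega$. A subscript $\omega$ indicates the starting point. Let
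$$P_t\phi(\omega)=\mathbb E_\omega\big[\phi(W_t)\,1\{Z>t\}\big].$$

**Definition 1.** The channel is *reversible* if there is a $\sigma$-finite measure $\nu$ on $\Omega$, with $L^2(\nu)$ separable, such that $(P_t)$ is a strongly continuous semigroup of self-adjoint contractions on $L^2(\nu)$.

This is the detailed balance condition. It holds for diffusion in a potential $U$ with reflecting walls, where $\nu$ has density proportional to $e^{-U/k_BT}$. It also holds for reversible continuous-time Markov chains with absorption.

**Definition 2.** Let $E\ge0$.

1. A reversible channel is in $\mathcal C_0(E)$ if $\nu$ is a probability measure and the release position has a $\nu$-density $\rho$ with $\|\rho\|^2\le e^E$.
2. Let $\psi_\tau(\omega)=\Pr_\omega\{Z\le\tau\}$. A reversible channel is in $\mathcal C(E)$ if, for every $\tau>0$, the measure $\Pr\{W_\tau\in\cdot\,,\,Z>\tau\}$ has a $\nu$-density $\rho_\tau$ and
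$$\|\rho_\tau\|^2\,\|\psi_\tau\|^2\le e^E .$$

The quantity $\log\|\rho\|^2$ is the order-two Rényi divergence from equilibrium. If the particles are released from equilibrium inside a region $\mathcal A$, it equals $-\log\nu(\mathcal A)$. This is the free energy, in units of $k_BT$, needed to confine one particle to $\mathcal A$.

The second condition compares the equilibrium weight near the receiver with that near the transmitter. Since $\rho_\tau=P_\tau\rho$ and $\psi_\tau\le1$, we have $\mathcal C_0(E)\subset\mathcal C(E)$. Section IV shows that the Lévy channel is in $\mathcal C(0)$ and that the IG channel with Péclet number $E$ is in $\mathcal C(E)$.

## III. System Diversity Gain under Detailed Balance

Let
$$J(u)=\frac{(u-1)^2}{4u}=J(1/u).$$
Given $E>0$ and $w\ge0$, let $x\ge1$ solve $EJ(x)=w$. Then
$$w+\frac E2=\frac E4\Big(x+\frac1x\Big),\qquad \sqrt{w(w+E)}=\frac E4\Big(x-\frac1x\Big). \tag{3}$$
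Define
$$\Psi(E,w)=\frac E4\Big(\sqrt{x^2+4}-2\Big),\qquad 
\overline\Psi(E,w)=\begin{cases}\Psi(E,w),&x\le\sqrt2,\\[3pt] \frac2{\sqrt3}\big(w+\frac E2\big)-\frac E2,&x>\sqrt2.\end{cases}$$
Both functions are continuous and homogeneous of degree one. For $x\ge1$ we have $(x+1/x)^2\le x^2+4\le\frac43(x+1/x)^2$, with equality on the right at $x=\sqrt2$. Therefore
$$w\le\Psi(E,w)\le\overline\Psi(E,w)\le\frac2{\sqrt3}\Big(w+\frac E2\Big)-\frac E2. \tag{4}$$

### A. A Time-Rescaling Inequality

Both of our bounds rest on a comparison of the same event at different times.

**Lemma 1.** *Let $(P_t)$ be as in Definition 1 and let $E\ge0$. Let $\phi,\psi\in L^2(\nu)$ be nonnegative with $\|\phi\|\|\psi\|\le e^{E/2}$, and put $g(t)=-\log\langle\phi,P_t\psi\rangle$. If $t_0>0$ and $g(t_0)<\infty$, there are $a,b\ge0$ such that*
$$g(\theta t_0)+\frac E2\le\frac a\theta+b\theta\qquad\text{for all }\theta>0, \tag{5}$$
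$$a+b=g(t_0)+\frac E2,\qquad b-a=t_0\,g'(t_0). \tag{6}$$
*If $g\ge0$ on $\mathcal R^+$, then also*
$$ab\ge E^2/16,\qquad |b-a|\le\sqrt{g(t_0)\,(g(t_0)+E)}. \tag{7}$$

*Proof.* See Appendix A. ∎

### B. General Densities

**Theorem 1.** *For every $E>0$, every channel in $\mathcal C_0(E)$ and every $\Delta>0$,*
$$\mathsf D_{\rm ML}\le\overline\Psi(E,\mathsf D_{\rm FA}).$$
*In particular,*
$$\mathsf D_{\rm FA}\ge\frac{\sqrt3}2\,\mathsf D_{\rm ML}-\frac{2-\sqrt3}4\,E. \tag{8}$$

*Proof.* Let $g(t)=-\log\Pr\{Z>t\}=-\log\langle\rho,P_t1\rangle$. This is finite for small $t$, and hence for all $t$ by Lemma 1. Put $w=g(\Delta)=\mathsf D_{\rm FA}$, and take $a,b$ from Lemma 1 at $t_0=\Delta$. Both are positive by (7). Choose $\zeta>0$ with $\zeta(1+\zeta)=a/b$. Then
$$\frac a\zeta+b\zeta=\frac a{1+\zeta}+b(1+\zeta)=\sqrt{b^2+4ab}. \tag{9}$$

We next apply the lemma to all $M$ particles at once. For $k\in\{0,\Delta\}$, let $\mathcal A_k$ be the set of $\mathbf r\in(\mathcal R^+)^M$ for which the ML detector outputs $k$ on the observation $\mathbf r+(1+\zeta)\Delta\mathbf 1$. Define
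$$q_k(t)=\Pr\{\mathbf Z-t\mathbf 1\in\mathcal A_k\}.$$
The two sets partition $(\mathcal R^+)^M$, so $q_0(t)+q_\Delta(t)=e^{-Mg(t)}$. Considering $X=0$ and $X=\Delta$ in turn gives
$$2P_\varepsilon^{(M)}\ge q_\Delta\big((1+\zeta)\Delta\big)+q_0(\zeta\Delta). \tag{10}$$

By the Markov property, $q_k(t)=\langle\rho^{\otimes M},P_t^{\otimes M}\chi_k\rangle$. Here $\chi_k\in[0,1]$ is the probability that $\mathbf Z\in\mathcal A_k$, as a function of the $M$ starting points. Thus Lemma 1 applies to $q_k$ with $ME$ in place of $E$.

For each $M$, let $q^{(M)}$ be one of $q_0,q_\Delta$ that satisfies $q^{(M)}(\Delta)\ge\frac12e^{-Mw}$. Lemma 1 gives $a_M,b_M\ge0$ with $a_M+b_M\to w+E/2$ and
$$g(\theta\Delta)\le-\frac1M\log q^{(M)}(\theta\Delta)\le\frac{a_M}\theta+b_M\theta-\frac E2\qquad(\theta>0). \tag{11}$$
Any limit point $(a^*,b^*)$ of $(a_M,b_M)$ therefore gives an upper bound on $g(\theta\Delta)$ that is exact at $\theta=1$. This forces $b^*-a^*=\Delta g'(\Delta)$, and (6) shows that $(a_M,b_M)\to(a,b)$.

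Use (11) with $\theta=\zeta$ if $q^{(M)}=q_0$, and with $\theta=1+\zeta$ otherwise. By (9) and (10),
$$\mathsf D_{\rm ML}+\frac E2\le\sqrt{b^2+4ab}=\sqrt{4Sb-3b^2},\qquad S=a+b=w+\frac E2 .$$
The right-hand side increases in $b$ up to its maximum $2S/\sqrt3$, attained at $b=2S/3$. This proves (8), and the theorem for $x>\sqrt2$.

By (3), (6) and (7), we also have $b\le Ex/4$. If $x\le\sqrt2$, then $Ex/4\le2S/3$. The right-hand side is then at most its value at $b=Ex/4$, which is $\frac E4\sqrt{x^2+4}$. ∎

### C. Unimodal Densities

We now return to the unimodal densities studied in [1]. For these, $\mathsf D_{\rm ML}$ is controlled by how much of the delay distribution fits in an interval of length $\Delta$. The next result bounds that mass and does not itself need unimodality.

**Proposition 1.** *There is an absolute constant $C$ such that, for every $E>0$, every channel in $\mathcal C(E)$, every $\Delta>0$ and every $z\ge0$,*
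$$-\log\Pr\{Z\notin(z,z+\Delta]\}\le\Psi(E,\mathsf D_{\rm FA})+C\log(2+E).$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *For every $E>0$, every channel in $\mathcal C(E)$ with unimodal $f_Z$, and every $\Delta>0$,*
$$\mathsf D_{\rm ML}\le\Psi(E,\mathsf D_{\rm FA})+C\log(2+E).$$

*Proof.* Extend $f_Z$ by zero to the negative axis, and let $m_Z$ be a mode. The difference $f_Z(t+\Delta)-f_Z(t)$ is nonnegative for $t<m_Z-\Delta$, nonincreasing on $(m_Z-\Delta,m_Z)$, and nonpositive for $t>m_Z$. It is also nonnegative for $t<0$. Hence there is $z\ge0$ such that the difference is almost everywhere nonnegative to the left of $z$ and nonpositive to its right. By (1),
$$e^{-\mathsf D_{\rm ML}}\ge\int\min\{f_Z(t),f_Z(t+\Delta)\}\,dt=\Pr\{Z\le z\}+\Pr\{Z>z+\Delta\}.$$
Now apply Proposition 1. ∎

To express this as a loss, note that $\Psi(E,w)-w=\frac E4\big(\sqrt{x^2+4}-x-1/x\big)$. For $x\ge1$, the derivative of the bracket has the sign of $-(2x^4-7x^2+4)$. The maximum is therefore at
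$$x_*=\tfrac12\sqrt{7+\sqrt{17}}\approx1.668 .$$
Consequently
$$\Psi(E,w)-w\le\kappa E,\qquad \kappa=\frac14\Big(\sqrt{x_*^2+4}-x_*-\frac1{x_*}\Big)\approx0.0842. \tag{12}$$

## IV. Extremal Propagation Profiles and Numerical Results

The following theorem shows that neither bound can be improved to first order.

**Theorem 3.** *Fix $r\ge0$. For suitable spacings $\Delta$, the following hold.*

1. *The IG channel with Péclet number $E$ is in $\mathcal C(E)$. As $E\to\infty$, it has $\mathsf D_{\rm FA}/E\to r$, while $\mathsf D_{\rm LIN}/E$ and $\mathsf D_{\rm ML}/E$ both tend to $\Psi(1,r)$.*
2. *There are channels in $\mathcal C_0(E)$ with $\mathsf D_{\rm FA}/E\to r$ and $\mathsf D_{\rm ML}/E\to\overline\Psi(1,r)$ as $E\to\infty$.*
3. *For every fixed $E>0$, there is a sequence of channels in $\mathcal C_0(E)$ with $\mathsf D_{\rm FA}\to\infty$ and $\mathsf D_{\rm FA}/\mathsf D_{\rm ML}\to\sqrt3/2$.*

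By part 3, the factor $\sqrt3/2$ in (8) cannot be increased, whatever function of $E$ is subtracted. Given that factor, part 2 with $r=J(\sqrt2)$ shows that the coefficient of $E$ cannot be decreased. The proof occupies the next three subsections.

### A. The Inverse Gaussian and Lévy Distributions

Consider diffusion on $(-\infty,d)$ with generator $\partial_y^2+v\partial_y$, where $v\ge0$. The particle starts at $0$ and is absorbed at $d>0$. This channel is reversible with $\nu(dy)=e^{vy}dy$, and its Péclet number is $B=vd$.

The Lebesgue density of the position at time $\tau$ is at most $e^{vy/2}(4\pi\tau)^{-1/2}e^{-y^2/4\tau}$. Hence $\|\rho_\tau\|^2\le(8\pi\tau)^{-1/2}$. From a distance $\ell$, the absorption time has density $\ell(4\pi t^3)^{-1/2}e^{-(\ell-vt)^2/4t}$, so
$$\psi_\tau(d-\ell)\le e^{v\ell/2}\operatorname{erfc}\Big(\frac{\ell}{2\sqrt\tau}\Big).$$
Using $\operatorname{erfc}^2\le\operatorname{erfc}$ on $\mathcal R^+$, we get $\|\psi_\tau\|^2\le2e^{B}\sqrt{\tau/\pi}$. The product of the two bounds is less than $e^B$, so the channel is in $\mathcal C(B)$. The case $v=0$ is the Lévy channel.

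Now take $v=d=\sqrt B$ with $B\ge1$. The delay has the unimodal IG density
$$f_Z(t)=\sqrt{\frac B{4\pi t^3}}\;e^{-BJ(t)},$$
with mean one. For $s\le v^2/4$,
$$\mathbb Ee^{sZ}=e^{d\,c(s)},\qquad c(s)=\tfrac12\big(v-\sqrt{v^2-4s}\big),$$
and the Cramér function is $BJ$.

For the linear detector, choose the threshold $y>\Delta$ with $y(y-\Delta)=1$. It equalizes the two error exponents $BJ(y)$ and $BJ(y-\Delta)$ given by Cramér's theorem. Thus
$$\mathsf D_{\rm LIN}=\frac B4\Big(\sqrt{\Delta^2+4}-2\Big). \tag{13}$$

Fix $\Delta=x\ge1$. The Chernoff bound gives $\Pr\{Z>x\}\le e^{-BJ(x)}$. Integrating $f_Z$ over $(x,x+1/B)$, and using $J'\le1/4$, gives a lower bound of order $B^{-1/2}e^{-BJ(x)}$. As $B\to\infty$, therefore,
$$\mathsf D_{\rm FA}=BJ(x)+O(\log B),\qquad \mathsf D_{\rm LIN}=B\,\Psi(1,J(x)). \tag{14}$$
Take $B=E$ and $J(x)=r$. Theorem 2 supplies the matching upper bound on $\mathsf D_{\rm ML}$, which proves part 1. Taking $x=x_*$ and using (12) gives the following.

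**Corollary 1.** *The supremum of $\mathsf D_{\rm ML}-\mathsf D_{\rm FA}$, over all $\Delta$ and all channels in $\mathcal C(E)$ with unimodal density, is $\kappa E+O(\log E)$ as $E\to\infty$. The IG channel with Péclet number $E$ and $\Delta=x_*\mathbb EZ$ has $\mathsf D_{\rm LIN}-\mathsf D_{\rm FA}=\kappa E+O(\log E)$.*

### B. An Extended Transmitter

Keep the same medium, normalize $\nu$, and release the particles from $\nu$ conditioned on $(-\infty,0]$. Then $\|\rho\|^2=e^B$, so the channel is in $\mathcal C_0(B)$.

The delay is the IG delay above plus an independent time $Z_0\ge0$ needed to reach the origin. The initial distance from the origin is exponential with rate $v$. Hence $\mathbb Ee^{sZ_0}=v/(v-c(s))\le2$ for all $s\le v^2/4$. Each Chernoff bound thus loses at most a factor of $2$ per particle, while the probability that the delay exceeds $x$ does not decrease. For fixed $\Delta=x\ge1$, we obtain
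$$\mathsf D_{\rm FA}=BJ(x)+O(\log B),\qquad \mathsf D_{\rm ML}\ge B\,\Psi(1,J(x))-\log2. \tag{15}$$
With $B=E$ and Theorem 1, this proves part 2 for $r\le J(\sqrt2)$.

### C. A Medium with Two Routes

Let $B>E>0$ and
$$\epsilon=\frac{e^{E/2}-1}{e^{B/2}-1}.$$
Add to the previous medium an isolated state from which absorption occurs at rate $\lambda$. A particle is released into this state with probability $1-\epsilon$, and as in Section IV-B otherwise.

Give the new state equilibrium mass $(1-\epsilon)e^{-E/2}$, and give the half-line mass $\epsilon e^{(B-E)/2}$. These masses sum to one, and
$$\|\rho\|^2=(1-\epsilon)e^{E/2}+\epsilon e^{(B+E)/2}=e^E .$$
The channel is therefore in $\mathcal C_0(E)$ for every $B$ and $\lambda$. Its delay density is $(1-\epsilon)\lambda e^{-\lambda t}+\epsilon\tilde f(t)$, where tildes refer to the channel of Section IV-B.

Let $\lambda\to\infty$. Then $\mathsf D_{\rm FA}\to\log(1/\epsilon)+\tilde{\mathsf D}_{\rm FA}$. For fixed $s\in(0,1)$, subadditivity of $t^s$ and $t^{1-s}$ bounds the integral in (1) by
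$$\epsilon\int\tilde f(y)^s\tilde f(y-\Delta)^{1-s}dy$$
plus three terms that involve the exponential density. In each of these three terms, the two densities concentrate on disjoint sets as $\lambda\to\infty$, so the term tends to zero by Hölder's inequality. Hence $\liminf\mathsf D_{\rm ML}\ge\log(1/\epsilon)+\tilde{\mathsf D}_{\rm ML}$.

If $E$ is bounded away from zero, then $\log(1/\epsilon)=(B-E)/2+O(1)$. Take $\Delta=\sqrt2$, and take $\lambda$ sufficiently large for each pair $(B,E)$. By (15),
$$\mathsf D_{\rm FA}+\frac E2=\frac{3}{4\sqrt2}\,B+O(\log B),\qquad \mathsf D_{\rm ML}+\frac E2\ge\frac{\sqrt6}4\,B-O(1).$$
The ratio of the leading coefficients is $\sqrt3/2$, and Theorem 1 gives the matching upper bound on $\mathsf D_{\rm ML}$. Letting $E\to\infty$ with $B/E>1$ fixed proves part 2 for every $r>J(\sqrt2)$. Letting $B\to\infty$ with $E$ fixed proves part 3. This completes the proof of Theorem 3. ∎

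*Remark 2.* In part 3 the loss $\mathsf D_{\rm ML}-\mathsf D_{\rm FA}$ is unbounded at fixed $E$. Unimodality therefore cannot be removed from Theorem 2.

### D. Numerical Results

Table I lists the two boundaries. They agree up to $x=\sqrt2$. For large $x$, the unimodal boundary approaches $\mathsf D_{\rm FA}$, while the general one stays more than $15\%$ above it.

| $x$ | $1$ | $\sqrt2$ | $x_*$ | $4$ | $10$ |
|---|---|---|---|---|---|
| $\mathsf D_{\rm FA}/E$ | 0 | 0.0303 | 0.0668 | 0.5625 | 2.0250 |
| Largest $\mathsf D_{\rm ML}/E$, unimodal, in $\mathcal C(E)$ | 0.0590 | 0.1124 | 0.1510 | 0.6180 | 2.0495 |
| Largest $\mathsf D_{\rm ML}/E$ in $\mathcal C_0(E)$ | 0.0590 | 0.1124 | 0.1545 | 0.7269 | 2.4156 |

*Table I. Limiting boundaries as $E\to\infty$.*

The IG example of [1] has $B=2$. For $\Delta=0.5,\,1,\,1.5$, formula (13) gives $0.0308,\ 0.1180,\ 0.2500$, matching the values found numerically in [1, Table III] to within $10^{-4}$. At that Péclet number the FA detector is far better than the linear one. The order reverses under strong drift. For $B=100$ and $\Delta=5/3$, we have $\mathsf D_{\rm LIN}\approx15.09$ and $\mathsf D_{\rm FA}\approx9.25$.

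## V. Conclusion

We have determined, to first order, how far first-arrival detection can be improved for binary one-shot signaling through a reversible medium. In $\mathcal C_0(E)$, the FA detector keeps a fraction $\sqrt3/2$ of the optimal diversity gain, less about $0.067E$, and both constants are sharp. For unimodal channels in $\mathcal C(E)$, uniform drift is asymptotically the worst case. In that class, each nat gained over the FA detector requires asymptotically at least $1/\kappa\approx11.9$ units of $E$.

We have not evaluated the constant in Theorem 2, so that theorem gives no numerical guarantee at small Péclet numbers. Time-varying flows, flows that violate detailed balance, and particle degradation lie outside our model.

## Appendix A: Proof of Lemma 1

It suffices to find $a',b'\ge0$ such that
$$a'+b'\le g(t_0)+\log(\|\phi\|\|\psi\|), \tag{16}$$
$$g(\theta t_0)\le g(t_0)+a'(1/\theta-1)+b'(\theta-1)\qquad(\theta>0). \tag{17}$$
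Indeed, adding the same nonnegative constant to $a'$ and $b'$ preserves (17). We can thus make their sum $g(t_0)+E/2$, which gives (5).

By the spectral theorem, $g$ is differentiable at $t_0$. Since (5) is an equality at $\theta=1$, the derivatives agree there, which gives (6). If $g\ge0$, taking the infimum over $\theta$ in (5) gives $2\sqrt{ab}\ge E/2$. Then (7) follows from $(b-a)^2=(a+b)^2-4ab$.

We rescale time so that $t_0=1$.

*Step 1: A scalar inequality.* For real $\xi$ and $\theta>0$, let
$$L_\theta(\xi)=\max_\gamma\,\{\gamma\sinh\xi-\theta(\cosh\gamma-1)\}.$$
The maximizer satisfies $\theta\sinh\gamma=\sinh\xi$. Hence $\partial_\theta L_\theta=-k(\theta^{-2})$, where $k(t)=\sqrt{1+t\sinh^2\xi}-1$.

The function $k$ is concave and $k(0)=0$. So $k(\theta^{-2})\ge\theta^{-2}k(1)$ for $\theta\ge1$, and the reverse holds for $\theta\le1$. Integrating from $1$ gives
$$L_\theta(\xi)\le L_1(\xi)+(1/\theta-1)(\cosh\xi-1). \tag{18}$$
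Since $\xi\sinh\xi\ge2(\cosh\xi-1)$, we also have
$$L_1(\xi)\ge\cosh\xi-1. \tag{19}$$

*Step 2: Matrices.* Suppose that $P_t=e^{tA}$ on Euclidean space, where $A$ is symmetric, negative semidefinite, and nonnegative off the diagonal. Suppose also that $\phi$ and $\psi$ have positive entries. For $0\le s\le1$, put
$$u^\theta=e^{\theta sA}\phi,\qquad u=u^1,\qquad v=e^{(1-s)A}\psi,\qquad p_i=e^{g(1)}u_iv_i .$$
All entries are positive, and $\sum_ip_i=1$. Define
$$c_{ij}=A_{ij}\sqrt{p_ip_j},\qquad h_i^\theta=\log\frac{\sqrt{p_i}}{u_i^\theta},\qquad \gamma_{ij}=h_i^\theta-h_j^\theta,\qquad \xi_{ij}=h_i^1-h_j^1 .$$
Note that $h_i^1=\frac12\log(v_i/u_i)+\frac12g(1)$. With a dot denoting $d/ds$,
$$\dot p_i=e^{g(1)}\sum_jA_{ij}(u_jv_i-u_iv_j)=2\sum_jc_{ij}\sinh\xi_{ij},
\qquad
p_i\frac{\dot u_i^\theta}{u_i^\theta}=\theta\sum_jc_{ij}e^{\gamma_{ij}} .$$

Let $G_\theta(s)=\sum_ip_ih_i^\theta$. Using $\sum_i\dot p_i=0$ and the symmetry of $c_{ij}$, we get
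$$\dot G_\theta=\theta V+\sum_{i\ne j}c_{ij}\big[\gamma_{ij}\sinh\xi_{ij}-\theta(\cosh\gamma_{ij}-1)\big],$$
where $V=-\sum_{i,j}c_{ij}=-\langle\sqrt p,A\sqrt p\rangle\ge0$.

Each bracket is at most $L_\theta(\xi_{ij})$, with equality when $\theta=1$. Let $K=\sum_{i\ne j}c_{ij}(\cosh\xi_{ij}-1)\ge0$. By (18) and (19),
$$\dot G_\theta-\dot G_1\le(1/\theta-1)K+(\theta-1)V,\qquad \dot G_1\ge K+V. \tag{20}$$
Set $a'=\int_0^1K\,ds$ and $b'=\int_0^1V\,ds$.

We have $G_\theta(0)=G_1(0)$. At $s=1$, Jensen's inequality gives
$$G_\theta(1)-G_1(1)=-\sum_ip_i\log\frac{u_i^\theta}{u_i}\ge-\log\Big(e^{g(1)}\sum_i\psi_iu_i^\theta\Big)=g(\theta)-g(1).$$
Integrating the first inequality in (20) now proves (17).

Next,
$$G_1(1)-G_1(0)=g(1)+\frac12\sum_ip_i(1)\log\frac{\psi_i^2}{p_i(1)}+\frac12\sum_ip_i(0)\log\frac{\phi_i^2}{p_i(0)} .$$
By Jensen's inequality this is at most $g(1)+\log\|\psi\|+\log\|\phi\|$. The second inequality in (20) then proves (16).

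*Step 3: Approximation.* Conditions (16) and (17) survive any limit in which the two norms converge and $\langle\phi,P_t\psi\rangle$ converges for every $t$, with a positive limit at $t=1$. This is because (16) keeps $(a',b')$ bounded, so a subsequence converges. In particular, Step 2 extends to nonnegative vectors.

For a general semigroup, let $A_\delta=(P_\delta-I)/\delta$. By separability, there are orthogonal projections $\Pi_n$, converging strongly to $I$, each onto the span of finitely many indicators of disjoint sets of finite positive measure. In the basis of normalized indicators, $\Pi_nA_\delta\Pi_n$ is a matrix as in Step 2, and $\Pi_n\phi$ and $\Pi_n\psi$ are nonnegative.

As $n\to\infty$, the power series gives $e^{t\Pi_nA_\delta\Pi_n}\to e^{tA_\delta}$ strongly. As $\delta\to0$, the spectral theorem gives $e^{tA_\delta}\to P_t$ strongly. Taking these two limits in turn completes the proof. ∎

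## Appendix B: Proof of Proposition 1

By the Markov property,
$$\Pr\{t+\tau<Z\le t+2\tau\}=\langle\rho_\tau,P_t\psi_\tau\rangle .$$
This is positive for some $t,\tau>0$. By Lemma 1 it is then positive for all $t>0$, so $w=\mathsf D_{\rm FA}$ is finite.

The classes $\mathcal C(E)$ increase with $E$, and $w\le\Psi(E,w)\le w+\kappa E$. We may therefore assume that $E$ exceeds a large absolute constant. All implied constants below are absolute.

Write $\Psi=\Psi(E,w)$ and $\beta=\Pr\{Z\notin(z,z+\Delta]\}$. We may also assume that
$$\beta\le e^{-w}/E, \tag{21}$$
since otherwise $-\log\beta\le\Psi+\log E$.

The class $\mathcal C(E)$ does not depend on the unit of time. Choose the unit so that $\Delta=xE$, where $x\geq1$ and $EJ(x)=w$. Put
$$j(t)=EJ(t/E)=\frac t4+\frac{E^2}{4t}-\frac E2,$$
and let $z_*\in(0,E)$ solve $z_*(z_*+\Delta)=E^2$. Then
$$w=j(\Delta),\qquad \Psi=j(\Delta+z_*),\qquad 0\le j'\le\tfrac14\ \text{ on }[E,\infty).$$

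For an integer $n\ge1$, define the window probability
$$q_n(t)=\Pr\{t+1<Z\le t+1+n\}=\langle\rho_1,P_t\psi_n\rangle,\qquad g_n=-\log q_n\ge0 .$$
Since $\psi_n=\sum_{k=0}^{n-1}P_k\psi_1$, we have $\|\psi_n\|\le n\|\psi_1\|$. Lemma 1 thus applies to $g_n$ with $E_n=E+2\log n$ in place of $E$.

**Case 1: $z\le z_*+5\log E$.** We bound the mass to the right of the interval. Let $n=\lceil2E\rceil\ge z$. By (21),
$$q_n(\Delta-1)\ge e^{-w}-\beta\ge e^{-w-2/E}.$$
Take $a,b$ from Lemma 1 for $g_n$ at $t_0=\Delta-1$, and let $\delta=2/E+2\log n=O(\log E)$. By (6), $a+b\le w+E/2+\delta$. By (7),
$$(b-a)^2\le(w+2/E)(w+E+\delta)\le w(w+E)+2\delta w+\delta^2 .$$
Hence $b-a\le\sqrt{w(w+E)}+\delta$.

Let $\theta=1+z/(\Delta-1)$, which lies in $[1,4]$. The window of $q_n(\theta t_0)$ starts at $z+\Delta$, so $\beta\ge q_n(\theta t_0)$. By (5) and (3),
$$\begin{aligned}
-\log\beta&\le(a+b)\frac{\theta+1/\theta}2+(b-a)\frac{\theta-1/\theta}2-\frac E2\\
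&\le\frac E4\Big(\theta x+\frac1{\theta x}\Big)-\frac E2+4\delta\ =\ j(\theta\Delta)+4\delta .
\end{aligned}$$
Finally, $\theta\Delta=\Delta+z+\theta-1\le\Delta+z_*+5\log E+3$. The bound on $j'$ gives $-\log\beta\le\Psi+O(\log E)$.

**Case 2: $z>z_*+5\log E$.** We first show that
$$\Pr\{z<Z\le z+4E\}\ge\tfrac12. \tag{22}$$
If $\Delta\le4E$, this follows from (21). Suppose that $\Delta>4E$. For $0<t\le\Delta$ with $q_1(t)>0$, apply Lemma 1 to $g_1$ with $t_0=t$ and $\theta=\Delta/t\ge1$. This gives
$$\frac\Delta t\Big(g_1(t)+\frac E2\Big)\ge g_1(\Delta)+\frac E2\ge w+\frac E2\ge\frac\Delta4 .$$
Thus $q_1(t)\le e^{E/2-t/4}$ on $(0,\Delta]$. Also $w\ge j(4E)>E/2$. Summing over the windows with $t=4E+k\le\Delta$, we obtain
$$\Pr\{Z>4E+1\}\le e^{-w}+\sum_{k\ge0}e^{-E/2-k/4}\le6e^{-E/2}.$$
Together with $z\ge1$ and $\Pr\{Z\le z\}\le\beta$, this proves (22).

The function $q_1$ is continuous on $[0,\infty)$ and tends to zero at infinity. Let $m$ be a maximizer, and put $\gamma=g_1(m)$. The interval in (22) is covered by at most $5E$ unit windows, so $\gamma\le\log(10E)$.

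If $m\le z-2$ or $m\ge z+\Delta$, the window at $m$ misses $(z,z+\Delta]$. Then $-\log\beta\le\gamma$, and we are done.

Otherwise $m>0$ and $g_1'(m)=0$. Lemma 1 at $t_0=m$ then has $a=b$, and it gives
$$g_1(t)\le\gamma+\eta E\,J(t/m),\qquad \eta=1+2\gamma/E .$$
Let $R=\sqrt{(z+\Delta)/(z-2)}$. The ratios $m/(z-2)$ and $(z+\Delta)/m$ both exceed one, and their product is $R^2$, so one of them is at most $R$. The windows at $t=z-2$ and $t=z+\Delta$ both miss $(z,z+\Delta]$. Since $J(u)=J(1/u)$ and $J$ increases on $[1,\infty)$,
$$-\log\beta\le\gamma+\eta E\,J(R). \tag{23}$$

Now let $R_*=\sqrt{(z_*+\Delta)/z_*}=(z_*+\Delta)/E$, so that $\Psi=EJ(R_*)$. Since $\Delta\ge E>z_*$, for large $E$ we have
$$\frac{R_*^2-1}{R^2-1}=\frac\Delta{\Delta+2}\cdot\frac{z-2}{z_*}\ge1+\frac{5\log E-4}{E+2}\ge\Big(1+\frac{2\log(10E)}E\Big)^2\ge\eta^2 .$$
In particular, $R\le R_*$. The function
$$\frac{J(u)}{\sqrt{u^2-1}}=\frac14\Big(1-\frac1u\Big)\sqrt{\frac{u-1}{u+1}}$$
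is increasing for $u>1$. It follows that $\eta J(R)\le J(R_*)$, and (23) gives $-\log\beta\le\Psi+\log(10E)$. ∎

## References

[1] Y. Murin, M. Chowdhury, N. Farsad, and A. Goldsmith, "Diversity gain of one-shot communication over molecular timing channels," in *Proc. IEEE GLOBECOM*, 2017; arXiv:1709.07976.

[2] Y. Murin, N. Farsad, M. Chowdhury, and A. Goldsmith, "Exploiting diversity in molecular timing channels via order statistics," arXiv:1801.05567, 2018.

[3] Y. Murin, N. Farsad, M. Chowdhury, and A. Goldsmith, "Optimal detection for diffusion-based molecular timing channels," arXiv:1709.02977, 2017.

[4] K. V. Srinivas, A. W. Eckford, and R. S. Adve, "Molecular communication in fluid media: The additive inverse Gaussian noise channel," *IEEE Trans. Inf. Theory*, vol. 58, no. 7, 2012.

[5] T. R. Gingrich and J. M. Horowitz, "Fundamental bounds on first passage time fluctuations for currents," *Phys. Rev. Lett.*, vol. 119, 170601, 2017.

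[6] T. R. Gingrich, J. M. Horowitz, N. Perunov, and J. L. England, "Dissipation bounds all steady-state current fluctuations," *Phys. Rev. Lett.*, vol. 116, 120601, 2016.

[7] A. Pal, S. Reuveni, and S. Rahav, "Thermodynamic uncertainty relation for first-passage times on Markov chains," arXiv:2103.16578, 2021.

[8] G. Conforti and L. Tamanini, "A formula for the time derivative of the entropic cost and applications," arXiv:1912.10555, 2019.

[9] A. Mielke, M. A. Peletier, and D. R. M. Renger, "On the relation between gradient flows and the large-deviation principle, with applications to Markov chains and diffusion," *Potential Anal.*, vol. 41, 2014.

[10] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
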